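# A short consistency proof for conditional kernel canonical correlation analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the convergence theorem of Cai and Sun for the empirical normalized conditional cross-covariance operator. The covariance error is normalized by an empirical square root on one side and a population square root on the other. This produces an exact three-term identity, which is estimated by factoring a difference of squares. Under the original assumptions, the sample error improves from $\varepsilon^{-3/2}m^{-1/2}$ to $\varepsilon^{-1}m^{-1/2}$. One trace inequality then gives the consistency of the feature subspaces, with at least twice the original exponent and no condition on the sample size.

*MSC:* 68T05, 62H20

*Keywords:* Kernel CCA; Conditional cross-covariance operator; Hilbert–Schmidt norm

## 1. Introduction

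Measuring dependence between random variables is a basic task in statistics. Canonical correlation analysis (CCA), due to Hotelling [8], looks for the most correlated linear features of two variables. Kernel CCA takes the features from reproducing kernel Hilbert spaces (RKHSs). Fukumizu, Bach and Gretton [3] proved its consistency, and Ullah and Arora [11] gave generalization bounds.

To discount the influence of a third variable, Fukumizu et al. [4] used the normalized conditional cross-covariance operator (NCCCO). Cai and Sun [2] based conditional kernel CCA on this operator. Their main theorem [2, Theorem 1] is a Hilbert–Schmidt convergence rate for the empirical NCCCO, from which they derive a rate for the feature subspaces [2, Theorem 2]. Their proof expresses differences of inverse square roots through $3/2$-powers and invokes a perturbation lemma for such powers from [3]. It also constructs an empirical version of Baker's factorization [1].

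Two later lines of work are closest to the present one. For correlation operators of functional data, Waghmare and Panaretos [14] already reach the exponent that we obtain below, and Waghmare, Masak and Panaretos [13] carry the argument over to the Hilbert–Schmidt norm. They expand the perturbed product and estimate its terms through a chain of lemmas [13, Lemmas 9–14]. In finite dimension, Ma and Li [9] and Gao et al. [5] perturb the square roots instead of their inverses, using the fact that canonical correlations are at most one. We use this idea too. The calculation in [9] is made in coordinates where the population covariances are identities. The one in [5] needs a relative perturbation theorem for the square root, which brings a smallness condition and a factor depending on the dimension.

Our simplification is the mixed normalization in (4.3). It leaves no higher-order terms, needs no smallness condition, and requires no imported perturbation theorem. Beyond the spectral theorem, the proof of the main theorem uses only Hoeffding's inequality in Hilbert space.

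Section 2 fixes the setting and states the two consistency theorems. Section 3 treats several pairs of features, so that all three theorems of [2] are covered. The proofs are in Section 4 and Appendix A, and Section 5 concludes.

## 2. Theoretical background and main results

### 2.1. Brief review of kernel CCA

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm, and $(g\otimes f)h=\langle f,h\rangle g$. The inequality $\|STU\|_{\rm HS}\le\|S\|\,\|T\|_{\rm HS}\|U\|$ is used without comment.

Let $X,Y,Z$ be random variables. Let $\mathcal H_{\mathcal X},\mathcal H_{\mathcal Y},\mathcal H_{\mathcal Z}$ be real RKHSs on their ranges, separable as is implicit in [2], with measurable kernels such that
$$\kappa:=\sup_x k_{\mathcal X}(x,x)+\sup_y k_{\mathcal Y}(y,y)+\sup_z k_{\mathcal Z}(z,z)<\infty .$$
The vector $\Phi=(k_{\mathcal X}(\cdot,X),k_{\mathcal Y}(\cdot,Y),k_{\mathcal Z}(\cdot,Z))$ lies in the direct sum of the three spaces, and $\|\Phi\|^2\le\kappa$. Its covariance operator
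$$\Sigma=\mathbb E[\Phi\otimes\Phi]-\mathbb E\Phi\otimes\mathbb E\Phi$$
is positive and has trace at most $\kappa$. The blocks of $\Sigma$ are the cross-covariance operators. For example, $\langle g,\Sigma_{YX}f\rangle=\operatorname{Cov}[f(X),g(Y)]$.

The normalized cross-covariance operator $V_{YX}$ is defined [1] as the unique operator such that
$$\Sigma_{YX}=\Sigma_{YY}^{1/2}V_{YX}\Sigma_{XX}^{1/2},\qquad \|V_{YX}\|\le1,\tag{2.1}$$
$V_{YX}$ vanishes on $\ker\Sigma_{XX}$, and $V_{YX}^*=V_{XY}$ vanishes on $\ker\Sigma_{YY}$. Kernel CCA seeks its leading singular vectors. Every definition made for $(Y,X)$ also applies to $(Y,Z)$ and $(Z,X)$.

### 2.2. Conditional kernel CCA algorithm

Conditional kernel CCA seeks the leading singular vectors of the NCCCO
$$V_{YX|Z}=V_{YX}-V_{YZ}V_{ZX}.$$
An i.i.d. sample of size $m$ gives copies $\Phi_1,\dots,\Phi_m$ of $\Phi$, with mean $\bar\Phi$ and empirical covariance
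$$\widehat\Sigma=\frac1m\sum_{i=1}^m\Phi_i\otimes\Phi_i-\bar\Phi\otimes\bar\Phi .$$
For a regularization parameter $\varepsilon>0$, put
$$\widehat V_{YX}=(\widehat\Sigma_{YY}+\varepsilon I)^{-1/2}\,\widehat\Sigma_{YX}\,(\widehat\Sigma_{XX}+\varepsilon I)^{-1/2},\qquad \widehat V_{YX|Z}=\widehat V_{YX}-\widehat V_{YZ}\widehat V_{ZX}.$$
The algorithm of [2] computes the leading singular vectors of $\widehat V_{YX|Z}$.

### 2.3. Consistency analysis

Let $(\lambda_i,\phi_i)$ and $(\mu_i,\psi_i)$ list the positive eigenvalues and corresponding orthonormal eigenvectors of $\Sigma_{XX}$ and $\Sigma_{YY}$. For $p>0$, set
$$M_{YX}(p)=\max\Big\{\sum_i\lambda_i^{-2p}\|V_{YX}\phi_i\|^2,\ \sum_i\mu_i^{-2p}\|V_{XY}\psi_i\|^2\Big\}^{1/2}.$$
The hypothesis of [2] is the following.

**Approximation Assumption (AA).** *The numbers $M_{YX}(r)$, $M_{YZ}(q)$ and $M_{ZX}(t)$ are finite for some $r,q,t>0$.*

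Throughout, let
$$s=\min\{1,r,q,t\},\qquad M=M_{YX}(s)+M_{YZ}(s)+M_{ZX}(s).$$
All eigenvalues are at most $\kappa$, so $M_{YX}(s)\le\kappa^{r-s}M_{YX}(r)$, and likewise for the other pairs. Hence $M<\infty$. For the same reason $V_{YX}$, $V_{YZ}$ and $V_{ZX}$ are Hilbert–Schmidt, and so is $V_{YX|Z}$.

**Theorem 1.** *Suppose AA holds, and let $m\ge1$, $\varepsilon>0$ and $0<\delta<1$. With probability at least $1-\delta$,*
$$\|\widehat V_{YX|Z}-V_{YX|Z}\|_{\rm HS}\le\frac{27\kappa}{\varepsilon}\sqrt{\frac{\log(4/\delta)}{m}}+2M\varepsilon^s.\tag{2.2}$$
*If $\varepsilon=m^{-\theta}$ with $0<\theta<\frac12$, the right side is at most $Cm^{-\vartheta_*}\sqrt{\log(4/\delta)}$, where $C=27\kappa+2M$ and $\vartheta_*=\min\{\frac12-\theta,\ s\theta\}$.*

**Remark 1.** Theorem 1 of [2] asserts the bound $\widetilde Cm^{-\vartheta}\log(54/\delta)$ for $0<\theta<\frac13$, with $\vartheta=\min\{\frac12-\frac32\theta,\ s\theta\}$. It follows from Theorem 1 because $\vartheta_*\ge\vartheta$ and $\sqrt{\log(4/\delta)}\le\log(54/\delta)$. With the best choice of $\theta$, the exponent rises from $s/(2s+3)$ to $s/(2s+2)$.

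**Remark 2.** The order of the first term in (2.2) cannot be improved uniformly over distributions. Let $m\ge2$ and $\varepsilon\ge1/m$. Take $Z$ constant, take $X,Y$ independent and uniform on $2m^2$ points, and use the kernel $\mathbf 1_{\{x=x'\}}$ for each variable. Then $\kappa=3$, $M=0$ and $V_{YX|Z}=0$.

With probability at least $\frac12$, neither the $X$-sample nor the $Y$-sample has a repetition. In the orthonormal systems $k_{\mathcal X}(\cdot,X_i)$ and $k_{\mathcal Y}(\cdot,Y_i)$, the operators $\widehat\Sigma_{XX},\widehat\Sigma_{YY},\widehat\Sigma_{YX}$ then all have matrix $H/m$, where $H$ is the centering projection of rank $m-1$. The error therefore equals $\sqrt{m-1}/(1+m\varepsilon)\ge1/(3\varepsilon\sqrt m)$.

We turn to the feature subspaces. Take singular value decompositions
$$V_{YX|Z}=\sum_i\sigma_i\,\eta_i\otimes\xi_i,\qquad \widehat V_{YX|Z}=\sum_i\widehat\sigma_i\,\widehat\eta_i\otimes\widehat\xi_i,$$
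with singular values in nonincreasing order. Singular values beyond the rank are zero, and the orthonormal systems are extended arbitrarily when needed. For $S_1=\operatorname{span}\{\xi_i\}_{i\le l}$ and $S_2=\operatorname{span}\{\widehat\xi_i\}_{i\le l}$, the distance used in [2] is
$$d(S_1,S_2)=\Big(l-\sum_{i,j\le l}\langle\xi_i,\widehat\xi_j\rangle^2\Big)^{1/2}=\Big(\sum_{i\le l}\operatorname{dist}(\xi_i,S_2)^2\Big)^{1/2}.$$

**Theorem 2.** *Suppose AA holds and $\gamma:=\sigma_l-\sigma_{l+1}>0$. Let $\varepsilon=m^{-\theta}$ with $0<\theta<\frac12$. For every $m\ge1$ and $0<\delta<1$, with probability at least $1-\delta$,*
$$d(S_1,S_2)\le\frac{2C}{\gamma}\,m^{-\vartheta_*}\sqrt{\log(4/\delta)}.$$

**Remark 3.** Theorem 2 of [2] concerns the case $\sigma_1=\dots=\sigma_l>\sigma_{l+1}$. It gives $\widetilde C'm^{-\vartheta/2}\log(54/\delta)$ for $m$ above a threshold, and the constant in its proof also depends on the gap. It is therefore contained in Theorem 2.

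## 3. Extension to multiple setting

Theorem 2 allows $\sigma_1,\dots,\sigma_l$ to differ, so it already gives consistency for several pairs of features. It remains to compare the two ways of computing them. We state both after the invertible substitutions $f\mapsto(\widehat\Sigma_{XX}+\varepsilon I)^{1/2}f$ and $g\mapsto(\widehat\Sigma_{YY}+\varepsilon I)^{1/2}g$, which turn the constraints of [2] into orthonormality.

The successive problem is to choose, for $k=1,\dots,l$,
$$(g_k,f_k)\in\operatorname{argmax}\big\{\langle g,\widehat V_{YX|Z}f\rangle:\ \|f\|=\|g\|=1,\ f\perp f_j,\ g\perp g_j\ \text{for } j<k\big\}.\tag{3.1}$$
Regard $F=(f_1,\dots,f_l)$ and $G=(g_1,\dots,g_l)$ as operators defined on $\mathbb R^l$. The trace problem is
$$\max\big\{\operatorname{Trace}(G^*\widehat V_{YX|Z}F):\ F^*F=G^*G=I\big\}.\tag{3.2}$$

**Theorem 3.** *Let $1\le l\le\operatorname{rank}\widehat V_{YX|Z}$. Every solution of (3.1) solves (3.2). If $(G,F)$ solves (3.2), then $(GQ_1,FQ_2)$ solves (3.1) for some orthogonal matrices $Q_1,Q_2$. If moreover $\widehat\sigma_l>\widehat\sigma_{l+1}$, every solution of (3.1) has the form $(GQ,FQ)$ with $Q$ orthogonal.*

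The first two assertions are what the proof of [2, Theorem 3] establishes. Reaching every solution of (3.1) from a given $(G,F)$ requires the gap, as the case $l=1$, $\widehat\sigma_1=\widehat\sigma_2$ shows.

## 4. Proof of main results

### 4.1. Proof of Theorem 1

We first treat the pair $(Y,X)$. Write $V=V_{YX}$, $\widehat V=\widehat V_{YX}$, $\Delta=\widehat\Sigma-\Sigma$ and
$$A=(\Sigma_{XX}+\varepsilon I)^{1/2},\qquad B=(\Sigma_{YY}+\varepsilon I)^{1/2},\qquad V_\varepsilon=B^{-1}\Sigma_{YX}A^{-1}.$$
Let $\widehat A,\widehat B$ be the empirical versions of $A,B$, so that $\widehat V=\widehat B^{-1}\widehat\Sigma_{YX}\widehat A^{-1}$. All four square roots are bounded below by $\sqrt\varepsilon\,I$.

The Cauchy–Schwarz inequality for covariances gives $|\langle g,\Sigma_{YX}f\rangle|\le\|Af\|\,\|Bg\|$. The same holds for the empirical distribution. Hence
$$\|V_\varepsilon\|\le1,\qquad\|\widehat V\|\le1.\tag{4.1}$$

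**Lemma 1.** *For every sample, $\|\widehat V-V_\varepsilon\|_{\rm HS}\le\|\Delta\|_{\rm HS}/\varepsilon$.*

**Proof.** Since $\Sigma_{XX}$ is compact, $A$ has an orthonormal eigenbasis. If $Ae=ae$, then
$$\Delta_{XX}e=(\widehat A^2-a^2I)e=(\widehat A+aI)(\widehat A-A)e,$$
and $\widehat A+aI\ge2\sqrt\varepsilon\,I$. Summing squared norms over the basis gives
$$\|\widehat A-A\|_{\rm HS}\le\frac{\|\Delta_{XX}\|_{\rm HS}}{2\sqrt\varepsilon},\qquad\text{and likewise}\qquad\|\widehat B-B\|_{\rm HS}\le\frac{\|\Delta_{YY}\|_{\rm HS}}{2\sqrt\varepsilon}.\tag{4.2}$$

Now multiply $\Delta_{YX}=\widehat B\widehat V\widehat A-BV_\varepsilon A$ by $\widehat B^{-1}$ on the left and by $A^{-1}$ on the right. The right side becomes $\widehat V\widehat AA^{-1}-\widehat B^{-1}BV_\varepsilon$, so
$$\widehat V-V_\varepsilon=\widehat B^{-1}\Delta_{YX}A^{-1}-\widehat V(\widehat A-A)A^{-1}-\widehat B^{-1}(\widehat B-B)V_\varepsilon.\tag{4.3}$$
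By (4.1) and (4.2),
$$\varepsilon\|\widehat V-V_\varepsilon\|_{\rm HS}\le\|\Delta_{YX}\|_{\rm HS}+\tfrac12\|\Delta_{XX}\|_{\rm HS}+\tfrac12\|\Delta_{YY}\|_{\rm HS}.$$
Since $\Delta_{XY}=\Delta_{YX}^*$, the right side is half the sum of the norms of four distinct blocks of $\Delta$. By Cauchy–Schwarz it is at most $\|\Delta\|_{\rm HS}$. □

Inequality (4.2) is the Hilbert–Schmidt case of an inequality of van Hemmen and Ando [7]. The next lemma is the usual spectral estimate of the regularization error; compare [2, Lemma 2].

**Lemma 2.** $\|V-V_\varepsilon\|_{\rm HS}\le2M_{YX}(s)\,\varepsilon^s$.

**Proof.** The operators $R_X=\Sigma_{XX}^{1/2}A^{-1}$ and $R_Y=B^{-1}\Sigma_{YY}^{1/2}$ are self-adjoint contractions. By (2.1), $V_\varepsilon=R_YVR_X$, so
$$V-V_\varepsilon=(I-R_Y)V+R_YV(I-R_X).$$
The eigenvalue of $I-R_X$ at $\phi_i$ satisfies
$$0\le1-\sqrt{\frac{\lambda_i}{\lambda_i+\varepsilon}}\le\frac{\varepsilon}{\lambda_i+\varepsilon}\le\min\Big\{1,\frac{\varepsilon}{\lambda_i}\Big\}\le\Big(\frac{\varepsilon}{\lambda_i}\Big)^s.$$
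As $V$ vanishes on $\ker\Sigma_{XX}$, summing over the $\phi_i$ gives $\|V(I-R_X)\|_{\rm HS}\le M_{YX}(s)\varepsilon^s$. Summing over the $\psi_i$ gives the same bound for $V^*(I-R_Y)$, which is the adjoint of $(I-R_Y)V$. □

**Proof of Theorem 1.** As in [2], write
$$\widehat V_{YX|Z}-V_{YX|Z}=(\widehat V_{YX}-V_{YX})-(\widehat V_{YZ}-V_{YZ})\widehat V_{ZX}-V_{YZ}(\widehat V_{ZX}-V_{ZX}).$$
The factors $\widehat V_{ZX}$ and $V_{YZ}$ are contractions by (4.1) and (2.1). Lemmas 1 and 2, applied to each of the three pairs, give
$$\|\widehat V_{YX|Z}-V_{YX|Z}\|_{\rm HS}\le\frac3\varepsilon\,\|\widehat\Sigma-\Sigma\|_{\rm HS}+2M\varepsilon^s.\tag{4.4}$$
Lemma 4 in Appendix A now yields (2.2). The last assertion follows because $\log(4/\delta)>1$. □

### 4.2. Proof of Theorem 2

The next inequality is a variant of the curvature lemmas of Vu and Lei [12] and of Gao, Ma and Zhou [6, Lemma 6.3], and we use it as they do. The resulting bound (4.5) is of Davis–Kahan type; compare [15].

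**Lemma 3.** *Let $T=\sum_i\sigma_i\,\eta_i\otimes\xi_i$ be a singular value decomposition of any Hilbert–Schmidt operator, and let $J=\sum_{i\le l}\eta_i\otimes\xi_i$. Let $K=\sum_{k\le l}g_k\otimes f_k$, where $(f_k)$ and $(g_k)$ are orthonormal systems. Then*
$$\langle T,J-K\rangle_{\rm HS}\ge\tfrac12(\sigma_l-\sigma_{l+1})\|J-K\|_{\rm HS}^2.$$

**Proof.** Put $c_i=\langle\eta_i,K\xi_i\rangle=\sum_k\langle\eta_i,g_k\rangle\langle f_k,\xi_i\rangle$. The Cauchy–Schwarz and Bessel inequalities give $|c_i|\le1$ and $\sum_i|c_i|\le l$. Therefore
$$\sum_{i>l}|c_i|\le\sum_{i\le l}(1-c_i)=\tfrac12\|J-K\|_{\rm HS}^2,$$
and
$$\langle T,J-K\rangle_{\rm HS}=\sum_{i\le l}\sigma_i(1-c_i)-\sum_{i>l}\sigma_ic_i\ge(\sigma_l-\sigma_{l+1})\sum_{i\le l}(1-c_i).\qquad\square$$

**Proof of Theorem 2.** Let $T=V_{YX|Z}$ and $\widehat T=\widehat V_{YX|Z}$, with corresponding operators $J$ and $\widehat J$. Lemma 3 for $\widehat T$ gives $\langle\widehat T,J-\widehat J\rangle_{\rm HS}\le0$. Lemma 3 for $T$ then gives
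$$\tfrac\gamma2\|J-\widehat J\|_{\rm HS}^2\le\langle T-\widehat T,J-\widehat J\rangle_{\rm HS}\le\|T-\widehat T\|_{\rm HS}\|J-\widehat J\|_{\rm HS}.$$
For $i\le l$ we have $J^*\eta_i=\xi_i$ and $\widehat J^*\eta_i\in S_2$, so $\operatorname{dist}(\xi_i,S_2)\le\|(J-\widehat J)^*\eta_i\|$. Hence
$$d(S_1,S_2)\le\|J-\widehat J\|_{\rm HS}\le\frac2\gamma\|T-\widehat T\|_{\rm HS},\tag{4.5}$$
and Theorem 1 finishes the proof. □

### 4.3. Proof of Theorem 3

Keep the notation $\widehat T,\widehat J$. Suppose unit vectors $f,g$ maximize $\langle g,\widehat Tf\rangle$. Equality in Cauchy–Schwarz gives $\widehat Tf=\widehat\sigma_1g$ and $\widehat T^*g=\widehat\sigma_1f$. Thus $\widehat T$ maps $f^\perp$ into $g^\perp$, with singular values $\widehat\sigma_2,\widehat\sigma_3,\dots$. By induction, orthonormal systems $G,F$ solve (3.1) if and only if
$$\langle g_k,\widehat Tf_k\rangle=\widehat\sigma_k\qquad(k=1,\dots,l).\tag{4.6}$$
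Since $\operatorname{Trace}(G^*\widehat TF)=\langle\widehat T,GF^*\rangle_{\rm HS}$, Lemma 3 shows that the maximum in (3.2) is $\sum_{k\le l}\widehat\sigma_k$. This proves the first assertion.

Let $(G,F)$ solve (3.2). Following [2], choose orthogonal matrices with $Q_1^*G^*\widehat TFQ_2=\operatorname{diag}(b_1,\dots,b_l)$, where $b_1\ge\dots\ge b_l\ge0$. Multiplication by contractions does not increase singular values, so $b_k\le\widehat\sigma_k$. Also $\sum_kb_k\ge\operatorname{Trace}(G^*\widehat TF)=\sum_{k\le l}\widehat\sigma_k$. Hence $b_k=\widehat\sigma_k$ for all $k$, and $(GQ_1,FQ_2)$ satisfies (4.6).

Finally, let $\widehat\sigma_l>\widehat\sigma_{l+1}$ and let $(G_0,F_0)$ solve (3.1). Lemma 3 forces $G_0F_0^*=\widehat J=GF^*$. With $Q=F^*F_0$, we get $G_0=\widehat JF_0=GQ$. It follows that $Q^*Q=I$ and $F_0=\widehat J^*G_0=FQ$. □

## 5. Conclusions

The consistency theory of conditional kernel CCA reduces to the deterministic inequalities (4.4) and (4.5). Randomness enters only through $\|\widehat\Sigma-\Sigma\|_{\rm HS}$, so any other bound on this quantity, for instance for dependent observations, gives corresponding rates. Remark 2 shows that the order of the sample error is sharp for this estimator when only $\kappa$ and $M$ are controlled. We make no claim that the overall rate is minimax optimal.

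## Appendix A

We use Hoeffding's inequality in the following form, obtained by applying [10, Theorem 3.5] to the centered variables. If $\zeta_1,\dots,\zeta_m$ are i.i.d. in a separable Hilbert space and $\|\zeta_i\|\le c$, then for $u>0$,
$$\mathbb P\Big(\Big\|\frac1m\sum_{i=1}^m\zeta_i-\mathbb E\zeta_1\Big\|>cu\Big)\le2e^{-mu^2/8}.$$

**Lemma 4.** *With probability at least $1-\delta$, $\ \|\widehat\Sigma-\Sigma\|_{\rm HS}\le9\kappa\sqrt{\log(4/\delta)/m}$.*

**Proof.** Take $u=\sqrt{8\log(4/\delta)/m}$. Apply the inequality to $\Phi_i\otimes\Phi_i$ with $c=\kappa$, and to $\Phi_i$ with $c=\sqrt\kappa$. With probability at least $1-\delta$, both
$$\Big\|\frac1m\sum_i\Phi_i\otimes\Phi_i-\mathbb E[\Phi\otimes\Phi]\Big\|_{\rm HS}\le\kappa u$$
and
$$\|\bar\Phi\otimes\bar\Phi-\mathbb E\Phi\otimes\mathbb E\Phi\|_{\rm HS}\le2\sqrt\kappa\,\|\bar\Phi-\mathbb E\Phi\|\le2\kappa u$$
hold. Adding them gives the claim, since $3\sqrt8<9$. □
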